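\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\title{A Max-Min Sampler for Tensor Products in Turnstile Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Xie, and Zhou show how to draw an approximate $\ell_2$ sample from $(A_1\otimes A_2)x$ with $\poly(1/\epsilon,\log n)$ bits, given subroutines that estimate a norm, a tail norm, and individual coordinates. We give a short proof of their theorem that needs none of the three subroutines. Our sampler keeps signed counters in independent trials, scores each index by a minimum over the counters of a trial, and returns the index with the best score overall. It computes no threshold and never reports failure. The analysis uses only second and fourth moments, and it accounts for all random bits and all rounding.
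\end{abstract}

\section{Introduction}

Attention-based models compare all pairs among $n$ tokens, and the resulting $n\times n$ matrix is expensive to store. For linear attention this matrix is $A_1XA_2^\top$, with $A_1,A_2\in\R^{n\times d}$ and $X\in\R^{d\times d}$. Read row by row, it is the vector $y=(A_1\otimes A_2)x$, where $x$ lists the entries of $X$. Song, Xie, and Zhou~\cite{SXZ25} propose to locate its important entries by sampling, while one factor changes in a turnstile stream.

\begin{definition}[$\ell_2$ sample]
Let $\epsilon\in(0,1)$, let $N\ge2$, and fix any constant $c\ge1$. A random index $J\in[N]$ is an \emph{$\epsilon$-approximate $\ell_2$ sample} of a nonzero $y\in\R^N$ if
\[
\Pr[J=i]=(1\pm\epsilon)\frac{y_i^2}{\|y\|_2^2}\pm N^{-c}\qquad\text{for every } i\in[N].
\]
\end{definition}

\paragraph{The tensor sampling theorem.}
Let $w_i=y_i/\sqrt{u_i}$ for independent uniform $u_i\in[0,1]$, and obtain $z$ from $w$ by deleting its $1/\epsilon^2$ largest entries in magnitude. The main theorem of~\cite{SXZ25}, Theorem~7.6 there, assumes three subroutines:
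\begin{itemize}
\item $\mathcal A_1$ approximates $\|y\|_2$ within a factor of $2$, with probability $1-1/n^2$;
\item $\mathcal A_2$ approximates $\|z\|_2$ within a factor of $2$, with probability $1-1/n^2$;
\item $\mathcal A_3$ returns estimates with $|\widehat w_i-w_i|\le\epsilon\|z\|_2$ for all $i$.
\end{itemize}
It concludes that $\poly(1/\epsilon,\log n)$ bits suffice for an $\epsilon$-approximate $\ell_2$ sample of $y$.

That proof follows Jowhari, Sa\u{g}lam, and Tardos~\cite{JST11}. It bounds $\|z\|_2$ by splitting $w$ into heavy and light parts, and then examines the ways in which a threshold test can go wrong. An implementation also needs CountSketch with its tail guarantee, two norm sketches, and a compact source of random bits. This leads to our question:
\begin{center}
\emph{Can we sample without first estimating norms and finding heavy hitters?}
\end{center}
We show that we can. Our results are the following.
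\begin{itemize}
\item We prove the conclusion of the theorem with no assumed subroutines, using $O(\epsilon^{-3}\log^5(n/\epsilon))$ bits (Theorem~\ref{thm:main}). The whole analysis consists of Lemmas~\ref{lem:signs}, \ref{lem:trial}, and~\ref{lem:winner}.
\item The introduction of~\cite{SXZ25} states the result as $O(nd)$ space and $O(n)$ update time. In that much space, $O(1)$ update time is enough (Theorem~\ref{thm:main}).
\item If the theorem is read as a reduction, in which $y$ is visible only through the subroutines, the same argument proves it without $\mathcal A_1$ (Proposition~\ref{prop:oracle}).
\end{itemize}

\paragraph{A minimum replaces the tail analysis.}
As usual, we first scale $y$ randomly to a vector $w$. Each signed counter then estimates $w_i$ with mean-zero noise. The median of these estimates can be too large, so earlier samplers must control the noise before they trust a large value. We take the \emph{minimum}. Each noise term is nonpositive with constant probability, so the minimum is at most $w_i$ with high probability, \emph{however large the noise is}. Underestimation costs only a $1-O(\epsilon)$ factor in the sampling probability, by Chebyshev's inequality. This removes $\mathcal A_2$, $\mathcal A_3$, the tail vector, and the hash buckets.

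\paragraph{The other trials replace the norm estimate.}
A threshold for the scores need only be large compared with $\|y\|_2$ and independent of the trial to which it is applied. The best score of the \emph{other} trials has both properties. Comparing against it amounts to returning the overall winner. The law of this threshold never has to be computed, because the output probabilities sum to one. This removes $\mathcal A_1$ and the conditioning on success.

\section{Related Work}

\paragraph{On sampling.}
Monemizadeh and Woodruff~\cite{MW10} gave the first approximate $\ell_p$ samplers of this kind for turnstile streams. The random scaling that we use is the precision sampling of Andoni, Krauthgamer, and Onak~\cite{AKO11}, sharpened for $p<2$ in~\cite{JST11}. These are the closest earlier proofs and the simplest that we know; see~\cite{CJ19,Cha24} for expositions. Both run a median-based heavy-hitter sketch on the scaled vector and compare its output with a threshold derived from a norm estimate. We take the use of pairwise independent scalings from~\cite{AKO11}, and the idea of bounding the noise conditionally on one scaling factor from~\cite{JST11}.

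Keeping the largest scaled values, and analyzing one item against the threshold set by the others, comes from priority sampling~\cite{DLT07}, where the weights are known exactly. The perfect samplers of~\cite{JW21,SWZ25,WZ26} also look for a maximum, using exponential scalings, CountSketch, and a statistical test. They have no multiplicative error. They also use less space than our sampler, as does that of~\cite{AKO11}. Our gain is in the simplicity of the algorithm and its proof.

\paragraph{On sketching.}
Our counters are those of Alon, Matias, and Szegedy~\cite{AMS99}. Multiplying a counter by the sign of an index to estimate that coordinate is the basic step of CountSketch~\cite{CCF04}. Count-Min~\cite{CM05} also takes a minimum, but it relies on nonnegative data and errs in the opposite direction. Cohen et al.~\cite{CLNSSS22} detect heavy coordinates through agreement of signs across counters, and our score is positive exactly when all signs agree. Lemma~\ref{lem:signs} is an instance of Berger's fourth moment method~\cite{Ber97}. To our knowledge, the max-min sampler that combines these ideas is new.

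\paragraph{On tensors.}
Pagh~\cite{Pag13} and Swartworth and Woodruff~\cite{SW24} design sketches that can be applied quickly to tensor products. We do not need such structure. As in~\cite{SXZ25}, we use the fact that $y$ is linear in the factor that changes.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the parameters and proves a fact about random signs. Section~\ref{sec:sampler} analyzes the sampler for an arbitrary vector. Section~\ref{sec:tensor} applies it to tensor products.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$. Ties in a maximum go to the smallest index.

\paragraph{Parameters.}
For a positive integer $L$, put
\[
\gamma=\epsilon/10,\qquad q=2^L,\qquad \delta=2/q,\qquad m=8L,\qquad K=4L\gamma^{-3/2},\qquad R=1+\lceil4K^2L\rceil .
\]
Take the least $L$ for which $4NR\delta\le N^{-c}$. Since $R=O(L^3/\epsilon^3)$, we have $L=O(\log(N/\epsilon))$. This choice also gives $N\le q$ and $N\delta\le1/(4K^2)$.

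\paragraph{Hash functions.}
Embed $[N]$ in the field $\mathbb F_q$, and fix a bijection from $\mathbb F_q$ to $\{\pm1,\dots,\pm q/2\}$. By a \emph{hash function} we mean the map $[N]\to\{\pm1,\dots,\pm q/2\}$ given by a uniformly random polynomial of degree at most $3$ over $\mathbb F_q$. It takes $4L$ bits to store. By interpolation, its values are uniform and $4$-wise independent, and hence so are their signs.

\begin{lemma}[Random signs]\label{lem:signs}
Fix $w\in\R^N$ and $i\in[N]$. Let $\sigma(1),\dots,\sigma(N)$ be $4$-wise independent uniform signs, and let $\xi=\sigma(i)\sum_{j\ne i}\sigma(j)w_j$. Then $\E[\xi^2]=\sum_{j\ne i}w_j^2$ and $\Pr[\xi\le0]\ge1/12$.
\end{lemma}
\begin{proof}
Let $v=\sum_{j\ne i}w_j^2$. If $v=0$ then $\xi=0$, so assume $v>0$. Expanding the powers gives $\E[\xi]=0$, $\E[\xi^2]=v$, and $\E[\xi^4]\le3v^2$. H\"older's inequality gives $v^3\le(\E|\xi|)^2\,\E[\xi^4]$. Using this, then $\E[\xi]=0$, and then Cauchy--Schwarz, we get
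\[
v/3\le(\E|\xi|)^2=4\bigl(\E[\xi\cdot\mathbf 1_{\xi\le0}]\bigr)^2\le4v\Pr[\xi\le0].\qedhere
\]
\end{proof}

\section{\texorpdfstring{$\ell_2$}{L2} Sampler Upper Bound}\label{sec:sampler}

In this section $y\in\R^N$ is any fixed nonzero vector. Algorithm~\ref{alg:maxmin} is the entire sampler. Its integer multiplier $t_j$ plays the role of $1/\sqrt{u_j}$, with a random sign attached.

\begin{algorithm}[!htb]
\caption{Max-min $\ell_2$ sampler}\label{alg:maxmin}
\begin{algorithmic}[1]
\For{each of $R$ independent trials}
\State Draw independent hash functions $h_0,h_1,\dots,h_m$
\State Write $t_j=\sgn(h_0(j))\bigl\lfloor\sqrt{q/|h_0(j)|}\bigr\rfloor$ and $\sigma_r(j)=\sgn(h_r(j))$ \Comment{computed on demand}
\State Maintain the counters $C_r=\sum_{j\in[N]}\sigma_r(j)\,t_j\,y_j$ for $r\in[m]$
\State At query time, give index $i$ the score $S_i=\min_{r\in[m]}\sigma_r(i)\,C_r$
\State Let $I$ be the index with the largest score, and let $V=S_I$
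\EndFor
\State \Return the index $I$ of the trial with the largest $V$
\end{algorithmic}
\end{algorithm}

Dividing $y$ by $\|y\|_2$ changes no comparison made by the algorithm. We therefore assume $\|y\|_2=1$ in the analysis.

\subsection{One trial}

We first show that a trial gives index $i$ a high score with probability nearly proportional to $y_i^2$.

\begin{lemma}[One trial]\label{lem:trial}
For every $i\in[N]$ and every real $T\ge K$,
\begin{equation}\label{eq:trial}
\Bigl(1-\frac\epsilon2\Bigr)\frac{y_i^2}{T^2}-\delta\;\le\;\Pr[I=i,\ V\ge T]\;\le\;\frac{y_i^2}{T^2}+\delta .
\end{equation}
\end{lemma}
\begin{proof}
Each $t_j$ is symmetric about zero. For real $s\ge2$, we have $t_j\ge s$ exactly when $1\le h_0(j)\le q/\lceil s\rceil^2$. Counting values of $h_0(j)$ gives
\begin{equation}\label{eq:t}
\frac1{(s+1)^2}-\frac1q\le\Pr[t_j\ge s]\le\frac1{s^2},
\qquad
\E[t_j^2]\le\frac2q\sum_{k=1}^{q/2}\frac qk\le2L .
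\end{equation}
Put $w_j=t_jy_j$ and $\xi_r=\sigma_r(i)\sum_{j\ne i}\sigma_r(j)w_j$, so that
\[
S_i=w_i+\min_{r\in[m]}\xi_r .
\]

\emph{Upper bound.} If $S_i\ge T$, then either $w_i\ge T$ or every $\xi_r$ is positive. The first event has probability at most $y_i^2/T^2$ by~\eqref{eq:t}. Given $h_0$, the $\xi_r$ are independent. By Lemma~\ref{lem:signs}, the second event therefore has probability at most $(11/12)^{8L}\le2^{-L}\le\delta$.

\emph{Lower bound.} We may assume $y_i\ne0$. Apply~\eqref{eq:t} with $s=(1+\gamma)T/|y_i|$. Since $|y_i|\le1\le\gamma T$,
\[
\Pr[w_i\ge(1+\gamma)T]\ge\frac{y_i^2}{(1+2\gamma)^2T^2}-\frac1q .
\]
Condition on any value of $h_0(i)$, which determines $w_i$. Every other $h_0(j)$ is still uniform, so Lemma~\ref{lem:signs} and~\eqref{eq:t} give $\E[\xi_r^2\mid h_0(i)]\le2L$. By Chebyshev's inequality and a union bound, the conditional probability that some $|\xi_r|$ exceeds $\gamma T$ is at most $2Lm/(\gamma K)^2=\gamma$. Hence
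\[
\Pr[S_i\ge T]\ge\frac{1-\gamma}{(1+2\gamma)^2}\cdot\frac{y_i^2}{T^2}-\frac1q\ge(1-5\gamma)\frac{y_i^2}{T^2}-\frac1q .
\]
Except with probability $N2^{-m}\le1/q$, every $j\ne i$ has some $r$ with $\sigma_r(j)=-\sigma_r(i)$. In that case $S_i\ge T$ forces $S_j\le-T$ for all $j\ne i$, and so $I=i$. Subtracting this last $1/q$ proves the lower bound.
\end{proof}

\subsection{The best trial}

Next we show that the winning trial carries a correct sample. The proof uses nothing about a trial except~\eqref{eq:trial}.

\begin{lemma}[The best trial]\label{lem:winner}
Let $(I_g,V_g)$, $g\in[R]$, be independent copies of a random pair $(I,V)\in[N]\times\R$ that satisfies~\eqref{eq:trial} for all $i\in[N]$ and $T\ge K$. Let $G$ be the first $g$ that maximizes $V_g$. Then $I_G$ is an $\epsilon$-approximate $\ell_2$ sample of $y$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:trial} over $i$ gives $\Pr[V\ge K]\ge1/(2K^2)-N\delta\ge1/(4K^2)$. Thus $T_g=\max_{g'\ne g}V_{g'}$ satisfies
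\[
\Pr[T_g<K]\le\exp\Bigl(-\frac{R-1}{4K^2}\Bigr)\le\exp(-L)\le\delta .
\]
Condition on all trials other than $g$. The event $G=g$ becomes $V_g>T_g$ if an earlier trial attains $T_g$, and $V_g\ge T_g$ otherwise. When $T_g\ge K$, the bounds~\eqref{eq:trial} apply in both cases, since the version with $V>T$ follows by letting the threshold decrease to $T$. Take expectations and sum over $g$. With $\Lambda=\sum_g\E[T_g^{-2};\,T_g\ge K]$, where each expectation is restricted to the event shown, we get
\begin{equation}\label{eq:lambda}
(1-\epsilon/2)\,\Lambda y_i^2-R\delta\;\le\;\Pr[I_G=i]\;\le\;\Lambda y_i^2+2R\delta .
\end{equation}
The number $\Lambda$ does not depend on $i$. Let $\eta=NR\delta$ and sum~\eqref{eq:lambda} over $i$ to find
\[
1-2\eta\le\Lambda\le\frac{1+\eta}{1-\epsilon/2}\le1+\epsilon+2\eta .
\]
Substituting into~\eqref{eq:lambda} gives $\Pr[I_G=i]=(1\pm\epsilon)y_i^2\pm4\eta$, and $4\eta\le N^{-c}$ by the choice of $L$.
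\end{proof}

\section{The Tensor Version Problem}\label{sec:tensor}

In this section $N=n^2$ with $n\ge2$, and $y=(A_1\otimes A_2)x$. We index $y$ by pairs, so that $y_{(a,a')}=(A_1XA_2^\top)_{a,a'}$.

\subsection{The streaming sampler}

\begin{definition}[Tensor stream]\label{def:model}
Let $d\le n$. The vector $x$ and one of $A_1,A_2$ are fixed, read-only inputs. The other matrix starts at zero, and each update adds a positive or negative amount to one of its entries. At all times, all entries are integers of magnitude at most $\poly(n)$. The stream does not depend on the random choices of the algorithm. A word has $O(\log n)$ bits.
\end{definition}

This is the setting of~\cite[Definition~7.2]{SXZ25}, which is studied for $n\gg d$, with two conventions made explicit. The first is bounded precision, which we use only to count bits. The second is that the fixed inputs are not charged to the polylogarithmic bound. The same is true in~\cite{SXZ25}, whose Algorithm~2 keeps both factors in $O(nd)$ further words. Part~1 below does not store the changing factor.

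\begin{theorem}[Tensor sampler]\label{thm:main}
For every $\epsilon\in(0,1)$, an $\epsilon$-approximate $\ell_2$ sample of $y=(A_1\otimes A_2)x$ can be returned at any fixed time of a tensor stream at which $y\ne0$, within either of the following bounds:
\begin{enumerate}
\item $O(\epsilon^{-3}\log^5(n/\epsilon))=\poly(1/\epsilon,\log n)$ bits of space, random bits included;
\item $O(nd)$ words of space, fixed inputs included, and $O(1)$ update time.
\end{enumerate}
\end{theorem}
\begin{proof}
For part~1, run Algorithm~\ref{alg:maxmin} on $y$. It is correct by Lemmas~\ref{lem:trial} and~\ref{lem:winner}. By symmetry, assume that $A_1$ is the changing factor. Adding $\Delta$ to $(A_1)_{a,b}$ adds $\Delta\,(XA_2^\top)_{b,a'}$ to $y_{(a,a')}$ for each $a'\in[n]$, and changes nothing else. We compute these $n$ increments one at a time from the fixed inputs and pass them to the counters, which are linear in $y$. A query scans the scores and remembers only the best so far.

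Each counter is an integer of magnitude at most $\sqrt q\cdot\poly(n)$. So each counter and each hash function takes $O(L)$ bits, and the total is $O(RmL)=O(\epsilon^{-3}L^5)$.

Part~2 needs no sketch. Store $A_1$, $A_2$, and $X$, and apply each update in place. At a query, generate the coordinates of $y$ one at a time to compute the integer $\|y\|_2^2$. Draw $U$ uniformly from $\{1,\dots,\|y\|_2^2\}$. Then generate the coordinates again, and return the first $i$ with $\sum_{j\le i}y_j^2\ge U$. This is an exact sample.
\end{proof}

In part~1, an update takes $n\cdot\poly(1/\epsilon,\log n)$ time if $XA_2^\top$ is precomputed and kept with the fixed inputs, and $O(nd)$ more time otherwise. A query takes $n^2\cdot\poly(1/\epsilon,\log n)$ time.

\subsection{Access through the subroutines only}

Theorem~\ref{thm:main} gives the conclusion of~\cite[Theorem~7.6]{SXZ25} without its hypotheses. For completeness, we also treat the reading in which the sampler cannot see the stream and may only call the subroutines. As usual, they can be run with fresh scalings $u$ and fresh coins, and their success probability is over their own coins.

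\begin{proposition}\label{prop:oracle}
An $\epsilon$-approximate $\ell_2$ sample of any nonzero $y\in\R^{n^2}$ can be computed from $R$ runs of $\mathcal A_3$ and $O(RL)$ runs of $\mathcal A_2$, while storing only $O(L)$ indices and returned numbers at a time.
\end{proposition}
\begin{proof}
In one trial, draw a fresh $u$ and define $w$ and $z$ as in the introduction. Run $\mathcal A_3$, and let $\widehat Z$ be the median of $O(L)$ runs of $\mathcal A_2$. Each run succeeds with probability at least $3/4$. By Hoeffding's inequality, the event $\mathcal E$ that $\|z\|_2/2\le\widehat Z\le2\|z\|_2$ fails with probability at most $1/q$. Let $I$ be the index $j$ that maximizes $|\widehat w_j|$, and put $V=|\widehat w_I|-2\widehat Z$. Return the index from the best of $R$ such trials. In the analysis, rescale $y$, $w$, and all estimates so that $\|y\|_2=1$. By Lemma~\ref{lem:winner}, it suffices to check~\eqref{eq:trial}.

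On $\mathcal E$ we have $V\le|w_I|$. Since $\Pr[|w_i|\ge T]=y_i^2/T^2$, the upper bound follows.

For the lower bound, let $\rho=(\sum_{j\ne i}w_j^2)^{1/2}$. It is independent of $u_i$, and $\|z\|_2\le\rho$ because $z$ omits the largest entry of $w$. Suppose that $\mathcal E$ holds, $|w_i|\ge(1+2\gamma)T$, and $\rho\le2\gamma T/5$. Then $|\widehat w_i|-2\widehat Z\ge|w_i|-5\rho\ge T$, while $|\widehat w_j|\le2\rho<T$ for $j\ne i$. Hence $I=i$ and $V\ge T$.

Except with probability $N/q^2\le1/q$, all $u_j$ are at least $q^{-2}$. Also $\E[u_j^{-1};\,u_j\ge q^{-2}]=2\ln q\le2L$. Markov's inequality now gives
\[
\Pr[\rho>2\gamma T/5]\le\frac1q+\frac{2L}{(2\gamma K/5)^2}\le\frac1q+\gamma .
\]
Therefore
\[
\Pr[I=i,\ V\ge T]\ge\Bigl(1-\gamma-\frac1q\Bigr)\frac{y_i^2}{(1+2\gamma)^2T^2}-\frac1q\ge\Bigl(1-\frac\epsilon2\Bigr)\frac{y_i^2}{T^2}-\delta.\qedhere
\]
\end{proof}

\section{Conclusions}

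A minimum over signed counters, followed by a maximum over indices and trials, is already an approximate $\ell_2$ sampler. This proves the tensor sampling theorem of~\cite{SXZ25} without norm estimation, tail estimation, a heavy-hitter structure, or Nisan's generator. Since the sampler is a linear sketch of an arbitrary vector, it can also serve in their matrix-vector results. We have not optimized the powers of $1/\epsilon$ and $\log n$, and we leave open whether an equally short argument can match the best known space bounds.

\end{document}
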